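# Finding basis functions for factored Markov decision processes is as hard as exhaustive search

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate linear programming can solve a very large factored Markov decision process (MDP) once it is handed a suitable basis, and many procedures try to construct that basis automatically. *If a small basis would solve the problem, can it be found without trying all the candidates?* We show that, under standard hypotheses, it cannot. Suppose an MDP with $n$ state variables is solved, to exponentially small error, by one lookup table on $w$ unknown variables. Trying every domain takes time $n^{w+O(1)}$. We prove that time $n^{w-\delta}$ would refute the strong exponential time hypothesis, even for an algorithm that needs only constant accuracy and may return any representation it likes. With a decision tree in place of the table, the problem is NP-hard. Assuming that learning with errors is exponentially hard, a nearly tight bound for tables of polynomial size survives at polylogarithmic horizon. In all of these MDPs the variables evolve independently, and the linear program for the hidden basis is easy to solve. Finally, we show that the dual solution does allow exhaustive search to be avoided when each action involves few variables.

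## 1 Introduction

Linear value approximation divides the work of solving a factored MDP into two parts: choosing basis functions and fitting their weights. The second part is well understood. Approximate linear programming (ALP) fits the weights efficiently when the associated cost networks are narrow, and its error is bounded in terms of the best approximation in the span (Schuurmans & Patrascu 2001; Guestrin et al. 2003; de Farias & Van Roy 2003).

Patrascu et al. (2002) took up the first part. They grew a basis greedily, proposing small sets of variables, called *domains*, and scoring tables on those domains with the dual of the linear program. They were surprised to find that going through the domains in order of size worked as well as their more adaptive strategies. Other methods use piecewise linear functions (Poupart et al. 2002), Bellman residuals (Parr et al. 2007), random features (Pakiman et al. 2025) and Bellman backups (Fathi & Lee 2026). Several are known to converge. None is known to match a good small basis in time comparable to the cost of using that basis.

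Existing hardness results do not explain this gap. Factored MDPs are intractable in general (Mundhenk et al. 2000), and their value functions need not have compact approximations (Allender et al. 2002). Basis construction, however, is meant for the instances where a compact approximation exists. Kane et al. (2022) show that planning can be hard when exact features are supplied, which places the difficulty in the weights. To our knowledge, no earlier bound covers explicit factored MDPs whose optimal value function is essentially a small table and whose weights are easy to fit.

This paper determines the cost of finding the basis in that setting. Section 3 shows that enumerating domains is optimal up to an additive constant in the exponent, and that finding a tree basis is NP-hard. Section 4 shows that the difficulty persists at short horizons. These bounds apply to every algorithm, and hence to every scoring rule and every strategy for growing domains. Section 5 identifies a class of MDPs on which the dual solution provably helps.

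The constructions borrow from proof complexity. Our MDPs carry out sound deductions about a hidden assignment, and truth under that assignment supplies a feasible value function. Using a satisfying assignment as an invariant in this way goes back to Pudlák (2003) and is central to Atserias and Müller (2020). Feldman et al. (2020) use a system that enumerates assignments to show that inferring short inductive invariants is hard. Our setting demands more. The invariant must depend on very few variables, be cheap to verify, agree with the optimal value at *every* state, and yield a good greedy policy.

## 2 Background

A state is a vector $x=(x_1,\dots,x_n)$ of finite-valued variables. There are $\ell$ actions, a reward $R(x,a)$, and a discount factor $\gamma<1$ given in binary. The *horizon* is $1/(1-\gamma)$. Writing $x'$ for the successor of $x$ under $a$, the Bellman operator is

$$(Bv)(x)=\max_a\,\big[R(x,a)+\gamma\,\mathbb E\,v(x')\big].$$

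Its fixed point is $V^*$. A policy is *greedy* for $v$ if it attains this maximum at every state. The *Bellman error* of $v$ is $\|v-Bv\|_\infty$. Its *$L_1$ error* is the mean of $|v-V^*|$ over all states.

### 2.1 Decoupled MDPs

Our lower bounds use a very restricted kind of factored MDP. Call an MDP *decoupled* if it is deterministic, each $x_i'$ depends only on $x_i$ and the action, and $R(x,a)=\sum_i R_i(x_i,a)$. Its dynamic Bayesian networks have no edges between different variables. The model $M$ is given explicitly by its tables, and $|M|$ is the length of that description.

Both constructions specify rewards in the same way. Each action has a list of *requirements*, each concerning a single variable. One action, called claim, pays 1, and the others pay 0. Every violated requirement costs a further 3. An action is *legal* at a state if its requirements all hold there. An illegal action still has its stated effect, but its reward is at most $-2$.

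### 2.2 Approximate linear programming

A function $v$ is *feasible* if $v\ge Bv$. ALP returns a feasible function of least mean in the span of the basis. Since $B$ is a monotone contraction, a feasible $v$ satisfies $V^*\le Bv\le v$. So ALP minimizes $L_1$ error among the feasible functions in the span.

The pointwise minimum of two feasible functions is feasible. Hence, if the span is closed under minima and contains a feasible $f$, the ALP solution $v$ satisfies

$$V^*\le v\le f. \tag{1}$$

For a domain $J$, let ALP($J$) denote the program whose span is all functions of the variables in $J$. This span is closed under minima.

An *ordered diagram of width $K$* reads the variables in a fixed order, keeping one of at most $K$ memory values. Its final memory divides the states into at most $K$ classes. A table with $K$ entries is a special case.

**Lemma 1** In a decoupled MDP, suppose the basis functions are constant on the classes of a given ordered diagram of width $K$. Then ALP can be solved in time polynomial in $|M|$ and $K$.

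*Proof.* Fix an action and run the diagram on $x$ and $x'$ simultaneously. Both $x_i'$ and the $i$th reward term are determined by $x_i$. A longest-path computation over pairs of memory values therefore finds, for each pair of classes, the largest reward of a transition from the first to the second. The resulting constraints, at most $\ell K^2$ in all, imply the others. ∎

### 2.3 The cost of not knowing the basis

A basis *$\varepsilon$-solves* an MDP if its ALP solution $v$ has $\|v-V^*\|_\infty\le\varepsilon$ and every greedy policy for $v$ is within $\varepsilon$ of optimal at every state. The Bellman error of $v$ is then also at most $\varepsilon$. A domain $J$ $\varepsilon$-solves the MDP if the basis of ALP($J$) does.

We give an algorithm an MDP that is promised to be $\varepsilon$-solved by a small basis, and we ask for any one of three much weaker outputs.

- **Task V:** a function with $L_1$ error at most $1/10$.
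- **Task B:** a function with Bellman error at most $\sqrt\varepsilon$.
- **Task P:** a deterministic policy within $1/10$ of optimal at every state.

The algorithm may be randomized, with success probability $2/3$. Its output may be any program that can be evaluated at a state within the algorithm's own time bound. In all our instances $0\le V^*\le 1$.

We use the randomized forms of two standard hypotheses about formulas with $d$ variables. The exponential time hypothesis (ETH) says that for some $\delta>0$, 3SAT has no $O(2^{\delta d})$ algorithm. The strong hypothesis (SETH) says that for every $\delta>0$ there is a $k$ such that $k$SAT has no $O(2^{(1-\delta)d})$ algorithm.

Calabro et al. (2008) proved that each hypothesis implies the same statement for formulas promised to have at most one satisfying assignment. Valiant and Vazirani (1986) proved that a randomized polynomial-time algorithm for SAT under this promise implies NP = RP.

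## 3 Finding a domain

Throughout this section the variables take three values and $\varepsilon=2^{-n^2}$. Suppose some domain of $w$ variables $\varepsilon$-solves a decoupled MDP. We can solve ALP($J$) for every $J$ of size $w$ and keep the solution of least mean. It has $L_1$ error at most $\varepsilon$, and hence Bellman error at most $3^n\varepsilon$. By Lemma 1, this performs Tasks V and B in time $n^w\,\mathrm{poly}(|M|,3^w)$. Our main result is that the factor $n^w$ is necessary.

**Theorem 1** Consider decoupled MDPs with $|M|=O(n^3)$ that are $\varepsilon$-solved by some domain of $w$ variables. The following hold for each of Tasks V, B and P.

(a) Under SETH, there is no $O(n^{w-\delta})$ algorithm, for any fixed $w\ge4$ and $\delta>0$.

(b) Under ETH, there is no $F(w)\,n^{o(w)}$ algorithm, for any function $F$. There is also no $n^{o(\log n)}$ algorithm for the case $w\le\log_2 n$.

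In the last case, the MDP can be solved in polynomial time by anyone who is told the domain. For tree-structured basis functions a weaker assumption suffices.

**Theorem 2** Consider decoupled MDPs that are $\varepsilon$-solved by a basis $\{1,f\}$, where $f$ is both a decision tree of size $O(n)$ and an ordered diagram of width 3. Unless NP = RP, none of the three tasks has a polynomial-time algorithm.

Both theorems come from one construction.

### 3.1 Building the MDP

Take a CNF formula on $d$ variables with exactly one satisfying assignment $z$. Split its variables into $w\ge2$ blocks of equal size. Each block has $D=2^{d/w}$ assignments, and we write $z=(z_1,\dots,z_w)$.

The MDP has one state variable, called a *cell*, for each pair $(j,\sigma)$ of a block $j$ and an assignment $\sigma$ to that block. Thus $n=wD$, and we assume $n\ge10$. A cell is *open*, *active* or *closed*. It *satisfies* a clause if $\sigma$ makes some literal of the clause true. Let $o$ be the state in which every cell is open.

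The actions imitate a backtracking search.

| Action | Requirements | Effect |
|---|---|---|
| keep$(j,\sigma,\tau)$, $\sigma\ne\tau$ | $(j,\sigma)$ and $(j,\tau)$ are active | active cells of block $j$ other than $(j,\sigma)$ become open |
| descend$(j,\sigma)$ | $(j,\sigma)$ is open; block $j$ has no active cell | $(j,\sigma)$ becomes active; all cells of later blocks become open |
| ascend$(j,\sigma)$, $j<w$ | $(j,\sigma)$ is the only active cell of block $j$; all of block $j+1$ is closed | $(j,\sigma)$ becomes closed |
| refute$(C,\sigma)$, $C$ a clause | $(w,\sigma)$ is the only active cell of block $w$; no cell satisfying $C$ is active | $(w,\sigma)$ becomes closed |
| claim | all of block 1 is closed | go to $o$ |
| quit | none | go to $o$ |

Each entry in the middle column is a conjunction of conditions on single cells, and each effect acts cell by cell. So the MDP is decoupled, and it is built without knowledge of $z$. We call actions of the first four kinds *moves*. Put

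$$T=(2D+2)^w\le4^n,\qquad \gamma=1-\varepsilon4^{-n},$$

so that $\gamma^T\ge1-\varepsilon$.

### 3.2 Solving it with the hidden domain

The hidden domain is $J=\{(1,z_1),\dots,(w,z_w)\}$. Scan these cells in order and stop at the first one that is not active. Call the state *live* if the scan stops at a closed cell. Call it *dead* if the scan stops at an open cell or never stops.

Let $f$ be the indicator of the live states. It is a decision tree with $2w+1$ leaves and an ordered diagram of width 3.

**Lemma 2**

(i) At a dead state, every legal action has reward 0 and leads to a dead state.

(ii) Every sequence of consecutive legal moves has length less than $T$.

(iii) At a live state, either claim is legal or some legal move leads to a live state.

*Proof.* We first check that a legal descend, ascend or refute never changes $f$.

- Descend$(j,\sigma)$ requires block $j$ to have no active cell, so the scan stops at block $j$ or earlier. It is affected only if it stops at $(j,\sigma)$. In that case the state is dead both before and after.
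- Ascend$(j,\sigma)$ affects the scan only if the scan reaches $(j,\sigma)$. In that case the state is live both before and after.
- Refute$(C,\sigma)$ affects the scan only if the scan reaches $(w,\sigma)$. Then all cells of $J$ are active. One of them satisfies $C$, so the action is illegal.

(i) Keep only turns active cells into open ones, which cannot make a dead state live. Quit leads to $o$, which is dead. Claim is legal only at live states.

(ii) Give a block rank $2D+1$ if it has two or more active cells. Otherwise its rank is twice its number of open cells plus its number of active cells, which is at most $2D$. A legal move lowers the rank of the block it names (block $w$ for refute) and leaves earlier blocks unchanged. So the vector of ranks, which has at most $T$ possible values, decreases lexicographically.

(iii) Suppose some block $j$ has two active cells. Apply keep, retaining $(j,z_j)$ if that cell is active. No cell of $J$ changes, so the state stays live.

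Suppose instead that every block has exactly one active cell. These cells spell out an assignment, which differs from $z$ because the state is live. By uniqueness it violates some clause, so a refute move is legal.

In the remaining case every block has at most one active cell, and there is a first block $j$ with none. If block $j$ has an open cell, descend is legal. Otherwise block $j$ is entirely closed. Then claim is legal if $j=1$, and ascend is legal in block $j-1$ if $j>1$. ∎

**Lemma 3** The function $f$ is feasible, and $\gamma^Tf\le V^*\le f$. Both the domain $J$ and the basis $\{1,f\}$ $\varepsilon$-solve the MDP.

*Proof.* We check that $f(x)\ge R(x,a)+\gamma f(x')$. For an illegal action the right side is at most $-1$. For a legal action at a dead state both sides are 0. For a legal action at a live state the right side is at most 1, since claim leads to a dead state. So $f$ is feasible and $V^*\le f$.

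By Lemma 2(ii) and (iii), from any live state there is a legal trajectory of at most $T$ steps that ends in claim. Quitting forever earns 0. Hence $V^*\ge\gamma^Tf$.

Both spans contain $f$ and are closed under minima. By (1), either ALP solution satisfies $\gamma^Tf\le V^*\le v\le f$. In particular, $v$ is positive on live states and zero on dead ones.

Consider any greedy policy for $v$. Illegal actions have negative backed-up value and quit has value 0, so the policy takes only legal actions. From a dead state it therefore earns 0. At a live state some action has positive backed-up value, by Lemma 2(iii). So the policy either claims or makes a move to a live state. By Lemma 2(ii) it claims within $T$ steps, and its value is at least $\gamma^Tf$. ∎

### 3.3 Recovering the assignment

**Lemma 4** From a correct output for any of the three tasks, $z_1$ can be found with probability at least $0.99$, using $O(\log n)$ evaluations and $n\,\mathrm{polylog}\,n$ further arithmetic operations.

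*Proof. Task V.* Clip the output $h$ to $[0,1]$. Then $\mathbb E|h-f|\le1/10+\varepsilon$. Let $g_\sigma$ equal $1$, $0$ or $-1$ according as cell $(1,\sigma)$ is closed, active or open.

If $\sigma=z_1$, then $\mathbb E[fg_\sigma]=1/3$. Otherwise $f$ does not depend on that cell, and $\mathbb E[fg_\sigma]=0$. So $\mathbb E[hg_\sigma]$ exceeds $0.23$ for $\sigma=z_1$ and is below $0.11$ for every other $\sigma$. By Hoeffding's inequality, one sample of $O(\log n)$ states estimates all these means to within $0.05$.

*Task P.* Consider the state in which all of block 1 is active and every other cell is closed. It is live, so the policy must have positive value there. Its only legal actions are quit and keep$(1,\sigma,\tau)$, and these lead to a dead state unless $\sigma=z_1$. Since $V^*\le f$, the policy's action at this state names $z_1$.

*Task B.* Let $v$ have Bellman error at most $\beta=\sqrt\varepsilon$, and note that $\beta T^2\le2^{-10}$. We show that $v$ determines $f$ exactly, after which the argument for Task V applies. Put $u=v-v(o)$ and $\kappa=(1-\gamma)v(o)$. Then

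$$|u+\kappa-Bu|\le\beta. \tag{2}$$

Quitting shows that $(Bu)(o)\ge0$. So (2) gives $\kappa\ge-\beta$, and hence $u\le Bu+2\beta$.

Let $\Delta=u-f$, and let $\Delta^*=\max\Delta\ge\Delta(o)=0$. A greedy step for $u$ from $x$ to $x'$ satisfies

$$\Delta(x)\le\gamma\Delta(x')+2\beta\ \text{ if it is legal},\qquad \Delta(x)\le\Delta^*-1+2\beta\ \text{ if it is not}.$$

Follow greedy steps from a maximizer of $\Delta$. By Lemma 2(ii), within $T$ steps we take an illegal action or arrive legally at $o$. Therefore $\Delta^*\le\max(0,\Delta^*-1)+2\beta T$. Since $2\beta T<1$, this forces $\Delta^*\le2\beta T$. In particular, $u<1/2$ on dead states.

Next, (2) gives $\kappa\le(Bf)(o)+\Delta^*+\beta\le3\beta T$, and so $u\ge Bu-4\beta T$. Apply this inequality along a legal trajectory of at most $T$ steps that ends in claim. It gives $u\ge\gamma^T-4\beta T^2>1/2$ on live states. Thus $f$ is the indicator of $u>1/2$. ∎

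*Proof of Theorems 1 and 2.* Take a formula with at most one satisfying assignment. Pad it with variables fixed by unit clauses so that $w$ divides $d$. For each block, build the MDP with that block placed first. Run the supposed algorithm and Lemma 4, cutting off any computation that exceeds its time bound. Repeat $O(\log w)$ times and take the most frequent answer. Accept if the $w$ answers together satisfy the formula.

This procedure never accepts an unsatisfiable formula. By Lemmas 3 and 4, it accepts a uniquely satisfiable one with probability at least $2/3$.

In Theorem 1 the formula is a $k$CNF for fixed $k$, and $d$ is polylogarithmic in $n$. So there are $O(n^2)$ actions, $|M|=O(n^3)$, and the MDP is built in time $n^{3+o(1)}$.

For (a), we may assume $\delta<1$. Since $n=w2^{d/w}$, the total time is $2^{(1-\delta/w)d+o(d)}$ for every $k$. This contradicts SETH.

For the first statement of (b), taking $w$ to be a large constant gives time $O(2^{\eta d})$ for any desired $\eta>0$. For the second, pad $d$ to a square and take $w=\sqrt d$. Then $n=w2^w$ and $n^{o(\log n)}=2^{o(d)}$. Both contradict ETH.

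For Theorem 2, take $w=d$. Then $n=2d$, and the whole reduction runs in polynomial time. ∎

## 4 Shortening the horizon

The MDP of Section 3 gives the agent time to run an exhaustive search. One might hope that bases are easy to find when the horizon is short.

This case calls for a different kind of assumption. In a decoupled MDP with polynomial horizon, a high value is certified by a short action sequence. Under our promise, a low value is certified by the hidden basis. So a deterministic many-one reduction from SAT to estimating a value under the promise would imply NP = coNP.

We use *learning with errors* (LWE). For a dimension $d$, let $q=2^r$ satisfy $d^3\le q<2d^3$, and let $m=2dr$. The input is a uniformly random $A\in\mathbb Z_q^{m\times d}$ together with $y=Az+e$, where $|e_i|\le d$. The goal is to recover $z\in\mathbb Z_q^d$ with probability at least $1/2$.

With suitable Gaussian errors, LWE is as hard as worst-case lattice problems under quantum reductions (Regev 2009). The best known algorithms take time $2^{\Omega(d)}$. Arteche, Carenini and Gray (2024) used LWE to prove hardness of proof search. Indexing variables by the values of blocks of the secret also appears in Bangachev et al. (2024).

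**Theorem 3** Consider decoupled MDPs that are $o(1)$-solved by a basis $\{1,b\}$.

(a) Let $b$ be a table with $n^{O(1)}$ entries. Let the horizon, the number of actions and the number of values per variable be polylogarithmic in $n$. If Task V or P can be done in time $n^{o(\log n/(\log\log n)^2)}$, then LWE can be solved in time $2^{o(d)}$.

(b) Let $b$ be an ordered diagram, and let its width and the three quantities above be polynomial in $n$. If Task V or P can be done in polynomial time, then so can LWE.

In both cases ALP takes polynomial time once $b$ is known. In case (a), enumerating domains performs Task V in time $n^{O(\log n)}$.

### 4.1 Building the MDP

Assume $d$ is large, so that $q>4md$. We represent residues by $0,\dots,q-1$ and write $|\cdot|$ for distance to 0 modulo $q$.

Split the $d$ coordinates into $w\le d$ blocks of nearly equal size, and again write $z_j$ for block $j$ of $z$. For each block $j$ and each vector $\sigma$ of residues on it, there is a cell holding a pair $(X_{j,\sigma},Y_{j,\sigma})\in\mathbb Z_q^2$.

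One further variable holds four numbers in $\{0,\dots,q-1\}$: an offset $X_0$, a counter $c$, a clock $p$, and the number $\alpha$ of the last action. Every action records its own number in $\alpha$ and advances $p$ modulo $q$. Let $A_{i,j}$ be the part of row $i$ of $A$ that lies in block $j$.

| Action | Requirements | Effect |
|---|---|---|
| wait | none | nothing further |
| clear | none | all $Y_{j,\sigma}$ and $c$ become 0 |
| add$(i,j)$, $i\le m$ | none | each $Y_{j',\sigma}$ gains $\langle A_{i,j'},\sigma\rangle$; those in block $j$ also lose $y_i$; $c$ becomes $\min(c+1,q-1)$ |
| load$(\pm)$ | $c\le m$ | each $X_{j,\sigma}$ becomes $\pm Y_{j,\sigma}$; $X_0$ becomes $cd$; then clear |
| shift$(j,k)$, $0\le k<r$ | none | each $X_{j,\sigma}$ in block $j$ loses $2^k$; $X_0$ gains $2^k$ |
| erase$(j)$ | $c\le m$; $Y$ is zero outside block $j$ | $X_{j,\sigma}$ becomes 0 wherever $\lvert Y_{j,\sigma}\rvert>md$ |
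| claim | all $X_{j,\sigma}=0$; $X_0\ge q/2$ | $X_0$ becomes 0; then clear |

There are fewer than $q$ actions, and the MDP is decoupled. Put $\delta=q^{-2}$ and $\gamma=1-\delta$. Define two sums modulo $q$:

$$\phi=X_0+\sum_jX_{j,z_j},\qquad \psi=\sum_jY_{j,z_j}.$$

Call a state *live* if $\phi\ge q/2$, or if $c\le m$ and $|\psi|>cd$. Call it *dead* otherwise. Let $f$ be the indicator of the live states.

**Lemma 5** At a dead state, every legal action has reward 0 and leads to a dead state. A legal claim also leads to a dead state.

*Proof.* Wait and shift preserve $\phi$, $\psi$ and $c$. Clear preserves $\phi$ and sets $\psi=c=0$.

Add$(i,j)$ preserves $\phi$ and changes $\psi$ by $-e_i$. If the new counter is at most $m$, it equals $c+1$, and the new $|\psi|$ is at most $cd+d$.

For a legal load at a dead state, $|\psi|\le cd$. The new $\phi$ is $cd\pm\psi$, which lies between 0 and $2md<q/2$. The new $\psi$ is 0.

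For a legal erase$(j)$ at a dead state, $|Y_{j,z_j}|=|\psi|\le md$. So $X_{j,z_j}$ is unchanged.

Finally, a legal claim starts from $\phi=X_0\ge q/2$ and ends with $\phi=\psi=0$. ∎

### 4.2 Solving it with the hidden function

**Lemma 6** With probability $1-o(1)$ over $A$, every vector that has an entry $2^k$, $0\le k<r$, in one coordinate and zeros elsewhere is the sum of a subset of the rows of $A$.

*Proof.* Two distinct nonzero vectors $t,t'\in\{0,1\}^m$ have a $2\times2$ minor equal to $\pm1$. So the subset sums $t^\top A$ for $t\neq0$ are uniform and pairwise independent. By Chebyshev's inequality, a given target is missed with probability at most $q^d/(2^m-1)\le2q^{-d}$. There are $dr$ targets. ∎

Assume this event, and fix one subset for each target. Define a *schedule* $a_0,\dots,a_{q-1}$ in three phases.

1. Load$(+)$, then load$(-)$.
2. For each block $j$, the actions shift$(j,0),\dots,$ shift$(j,r-1)$.
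3. One round for each target. If its nonzero coordinate lies in block $j$, the round consists of clear, then add$(i,j)$ for each row $i$ in its subset, then erase$(j)$.

These phases take at most $2+wr+dr(m+2)<q$ steps. Fill the rest of the schedule with wait.

Say that a state is *on schedule* if $\alpha$ names $a_{p-1}$ and, in case that action is shift$(j,k)$, bit $k$ of $X_{j,z_j}$ is 0. Let $g=1$ at such states. At other states let $g=1/2$ if $\alpha$ names wait, and $g=0$ otherwise. The hidden basis function is

$$b=f\cdot(1+\delta g).$$

It is a table with $q^{2w+4}$ entries. It is also an ordered diagram of width at most $2q^6$, which remembers $(X_0,c,p,\alpha)$, the two running sums, and the tested bit.

**Lemma 7** The basis $\{1,b\}$ $(3/q)$-solves the MDP, and $|V^*-f|\le3/q$.

*Proof.* We have $\gamma b\le1-\delta^2$ everywhere, $b\ge1$ on live states, and $b=0$ on dead states. With Lemma 5 this shows that $b$ is feasible. The same argument applies to $f$.

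Suppose $\lambda b+\mu$ is feasible. Waiting at a dead state gives $\mu\ge0$. A legal claim at a state with $g=0$ gives $\lambda\ge1-\delta\mu$. If $\bar b>0$ is the mean of $b$, then

$$\lambda\bar b+\mu\ \ge\ \bar b+\mu(1-\delta\bar b).$$

So the unique ALP solution is $b$ itself.

Let $\pi$ be greedy for $b$. It takes only legal actions, so it earns 0 from a dead state. At a live state, comparing backed-up values gives the following rule.

- If claim is legal, $\pi$ claims.
- Otherwise, if $a_p$ is legal and leads to a live state that is on schedule, $\pi$ executes $a_p$.
- Otherwise, $\pi$ waits.

Thus the state stays live until $\pi$ claims. Within $q-1$ steps the clock reads 0. We show that one pass through the schedule then makes claim legal, if $\pi$ has not already claimed.

*After phase 1, $\phi\ge q/2$.* An executed load leaves a live state with $\psi=0$, and hence with $\phi\ge q/2$. Suppose neither load is executed and $\phi<q/2$. Liveness then gives $c\le m$ and $|\psi|>cd$. One of the two signs would make the new $\phi$ congruent to $cd-|\psi|$, which lies in $[-q/2,-1]$. That load leads to a live state and would have been executed, a contradiction.

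*After phase 2, every $X_{j,z_j}$ is 0.* Shifts are legal and preserve $\phi$. Shift$(j,k)$ flips bit $k$ of $X_{j,z_j}$ and preserves the lower bits. It is executed exactly when that bit is 1.

*After phase 3, every $X_{j,\sigma}$ is 0.* No action in this phase changes $\phi$, because the entries $X_{j,z_j}$ are already 0. So every legal scheduled action is executed. Consider the round for the target with $2^k$ in coordinate $\nu$ of block $j$, and let $t$ be the indicator vector of its subset. After the additions, $c\le m$, $Y$ is zero outside block $j$, and

$$Y_{j,\sigma}=2^k(\sigma[\nu]-z[\nu])-t^\top e.$$

Hence erase$(j)$ is legal. For each $\sigma\ne z_j$, some choice of $\nu$ and $k$ makes the first term equal to $q/2$ modulo $q$. In that round $|Y_{j,\sigma}|\ge q/2-md>md$, so $X_{j,\sigma}$ is erased.

At the end $X_0=\phi\ge q/2$, and $\pi$ claims. We conclude that

$$\gamma^{2q}f\le V^\pi\le V^*\le b\le(1+\delta)f.$$

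The two ends differ by at most $(2q+1)\delta\le3/q$. ∎

### 4.3 Recovering the secret

*Proof of Theorem 3.* The MDP is built from $A$ and $y$ alone. By Lemmas 6 and 7 it satisfies the promise with probability $1-o(1)$.

A correct output for Task V, clipped to $[0,1]$, is a function $h$ with $\mathbb E|h-f|\le1/8$. A correct output for Task P gives such a function too, since $O(q^2\log n)$ steps of simulation evaluate the policy to within $1/100$.

For a cell $(j,\sigma)$, let $\tilde x$ be the state $x$ with $q/2$ added to $X_{j,\sigma}$. If $\sigma\ne z_j$, then $f(\tilde x)=f(x)$, and so

$$\mathbb E|h(x)-h(\tilde x)|\le1/4.$$

If $\sigma=z_j$, then $f(\tilde x)\ne f(x)$ whenever $c>m$. This has probability $1-o(1)$, so the same mean is at least $3/4-o(1)$. Estimating the means with $O(n\log n)$ evaluations of $h$ recovers $z$. The overall success probability is $2/3-o(1)$.

For (a), take $w=\lceil\sqrt d\,\rceil$. Then $\log n=\Theta(\sqrt d\log d)$, so $q$ is polylogarithmic in $n$ and $q^{2w+4}=n^{O(1)}$. Also $d=\Theta((\log n/\log\log n)^2)$, so the stated running time is $2^{o(d)}$.

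For (b), take $w=d$. Then $n=dq+1$, and every parameter is polynomial in $d$. ∎

## 5 Following the dual

Both constructions use actions that involve many variables at once. This feature is necessary for Theorem 1.

In a general factored MDP, possibly stochastic, a *footprint* of an action is a set of variables with two properties. Variables outside the set keep their values. The reward and the next values of variables inside the set depend only on the set.

When footprints are small, the active constraints of the linear program indicate which variable to add. The following search combines the dual test and the neighbors strategy of Patrascu et al. (2002). It resembles counterexample-guided pattern selection in classical planning (Rovner, Sievers, & Helmert 2019).

**Theorem 4** Suppose each variable has at most $K$ values and each action has a given footprint of size at most $c$. Then a domain of at most $w$ variables that minimizes the $L_1$ error of ALP can be found by solving at most $(w+1)(cK^w)^w$ linear programs. Each has at most $K^w$ unknowns and $\ell K^{w+c}$ constraints.

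*Proof.* Let $L(J)$ be the optimal value of ALP($J$), where $|J|\le w$. A constraint for an action depends only on $J$ and that action's footprint, which gives the stated size.

A basic optimal dual solution is supported on at most $K^w$ constraints, and these alone force the mean to be at least $L(J)$. Let $U(J)$ be the union of the footprints of their actions.

Suppose $J'\supseteq J$ and $J'\setminus J$ is disjoint from $U(J)$. Average the solution of ALP($J'$) over the variables in $J'\setminus J$. The actions of the supporting constraints neither read nor change those variables, so the average still satisfies those constraints. It is a function on $J$ with mean $L(J')$. Hence $L(J')\ge L(J)$.

Now start from the empty domain, branch on adding each variable of $U(J)\setminus J$, and stop at depth $w$. Let $J^*$ be an optimal domain. If a visited $J\subseteq J^*$ has $L(J)>L(J^*)$, the previous paragraph shows that one of its children is also contained in $J^*$. So some visited domain attains $L(J^*)$. Each node has at most $cK^w$ children. ∎

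## 6 Observations

The three-valued cells of Section 3 are a convenience. We may encode each in two bits and treat the fourth pattern as a second form of open. In Lemma 4 we set $g_\sigma=0$ on that pattern. The correlation $1/3$ becomes $1/4$, and the proof goes through with finer estimates. The domain then has $2w$ binary variables, and its span is that of the XOR basis on them.

The short-horizon bound depends on control. With a single action and a polynomial horizon, simulation evaluates the value function at any state. The algorithm of Kushilevitz and Mansour (1993) then finds its large XOR coefficients in polynomial time. Theorem 3 shows that no comparable procedure exists for $V^*$ if LWE is exponentially hard, even when the model is fully known.

Two gaps remain. The exponent in Theorem 3(a) is within a factor $O((\log\log n)^2)$ of the upper bound, whereas that of Theorem 1(a) is tight up to an additive constant. Also, in Section 3 the domain alone yields both accurate values and a good policy. In Section 4 the domain alone yields accurate values, by (1), but our policy guarantee uses the tie-breaking term stored in $b$. We do not know whether that term can be removed.
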